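\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\F}{{\mathrm{F}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hc}{\operatorname{Hamm}_{\mathrm{clu}}}
\newcommand{\Hs}{\operatorname{Hamm}_{\mathrm{sig}}}

\begin{document}

\title{\bf A Short Proof of the Phase Transition for Clustering and Signal Recovery under Block Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su and Qiu (2025) found statistical and computational minimax lower bounds for clustering and signal recovery in a high-dimensional Gaussian mixture with block signals, and showed that two procedures, CFA-PCA and MA-PCA, attain the computational bounds. We give a short proof of this phase transition over the whole range of model and tuning parameters. The four lower bounds come from one prior, one moment estimate valid at every polynomial degree, one chi-square test and two elementary comparisons of Gaussian means. The two procedures are analyzed together through a deterministic lemma on step-down selection and a single eigenvector bound. As in the original result, the computational lower bounds are conditional on the low-degree conjecture for the mixture testing problem. The proof also gives the sharp constant $1$ in the lower bounds for signal recovery.
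\end{abstract}

\section{Introduction}

In genomic, imaging and climate data, the features that separate two subpopulations tend to come in contiguous runs. \cite{SQ} determined how weak such block signals can be before the cluster labels, or the blocks themselves, can no longer be estimated. Their main result is a phase diagram. It consists of statistical and computational minimax lower bounds (SMLB and CMLB) for clustering and signal recovery (their Theorems 5 and 6), and the attainment of both CMLBs by CFA-PCA and MA-PCA (their Corollary 1). This paper gives a short proof of all three statements.

Several earlier results bear on this problem. Without block structure, \cite{JKW} obtained the statistical boundaries. Their lower bound for clustering compares two mixtures that differ in one label, by way of Hellinger affinities, and signal recovery is treated separately. \cite{LWB} bounded the low-degree likelihood ratio for sparse clustering and reduced testing to clustering under an additional condition on the signal strength. \cite{EGV} proved low-degree lower bounds directly for estimation in sparse clustering. \cite{SQ} derive their SMLBs and combine them with a low-degree bound for testing and a reduction from testing. They deduce attainment from four consistency theorems for sub-Gaussian data.

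In this paper, the statistical and computational lower bounds are proved at once. We hide each block in one of $K$ slots and treat $K$ as a free parameter. The overlap of two signals is then a sum of independent variables, and a few lines bound the likelihood ratio at every degree $D\le\infty$. The two kinds of boundary differ only in how large $K$ may be. We then observe that an estimate of the labels and an estimate of the support each define a small linear subspace, so the same chi-square test shows that both estimates fail. No Hellinger computation, truncated likelihood or combinatorial moment formula is needed.

For attainment, we check that both procedures satisfy the hypotheses of the same two lemmas. A union bound handles the dependence created by feature selection. Rotation invariance gives exact label recovery without the leave-one-out analysis of \cite{AFW}.

The basic devices are known. A prior with one spike per zone is the independent blocks prior described by \cite{Johnstone}. Splitting Gaussian noise to validate an estimate on a second copy appears in \citet[Section 10]{BBH}, \citet[Theorem 2.4]{LWB} and \cite{Li}. These are the closest antecedents of Lemma \ref{lem:sub}, and \cite{LWB} also note that it suffices to work near the testing boundary. The use of rotation invariance for sample eigenvectors follows \cite{Paul}, and the use of sign symmetry for a $t$-statistic follows \cite{Efron}. The procedures and boundaries are those of \cite{SQ}, whose step-down rule builds on \cite{JCL}. We use none of their lemmas or theorems, and we do not revisit their sub-Gaussian or tensor extensions. Their supplement was not available to us, so our account of their proof rests on their main text.

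Section \ref{sec:set} fixes the model. Sections \ref{sec:sparse} and \ref{sec:dense} recall the two procedures and state their guarantees. Section \ref{sec:lb} states the lower bounds and the resulting optimality. All proofs are in the Supplementary Material (SM) that follows it.

\section{Problem setting}\label{sec:set}

Fix $\varpi>0$ and $\alpha,\beta,\theta,r\in(0,1)$ with $\beta,\theta<1-\alpha$. Let $n=\lfloor p^\theta\rfloor$. We observe the $n\times p$ matrix
\begin{equation}\label{eq:model}
X=\Theta+Z,\qquad \Theta=\tl\mu^\T,
\end{equation}
where $Z$ has independent $N(0,1)$ entries. The $\tl_i$ are independent of each other and of $Z$. Each equals $1$ with probability $\varpi/(1+\varpi)$ and $-\varpi$ otherwise, so $\E\tl_i=0$. The labels are $\ell_i=\operatorname{sign}(\tl_i)$.

Put $b=p^\alpha$, $m=\lfloor p^{1-\alpha-\beta}\rfloor$ and $\tau=p^{-r}$. Let $b_g=\lfloor\rho_gb\rfloor$, where the constants $\rho_g$ lie in a fixed interval $[\rho_{\min},\rho_{\max}]\subset(0,\infty)$. The class $\mathcal U=\mathcal U(\alpha,\beta,r)$ consists of the vectors $\mu$ supported on intervals $I_1<\dots<I_m$ with $|I_g|=b_g$, equal to $\tau$ or to $-\tau$ on each of them, and satisfying
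\[
d_0=\min_g(\min I_{g+1}-\max I_g)>\rho_0b\log p
\]
for a fixed $\rho_0>0$. Write $S=\bigcup_gI_g$, $s=|S|$ and
\[
\tilde d=\min_g\max\{\min I_g-\max I_1,\ \min I_m-\max I_g\}.
\]

The risks of $\hat\ell\in\{\pm1\}^n$ and $\hat S\subset\{1,\dots,p\}$ are
\[
\Hc(\hat\ell;\mu)=n^{-1}\E\min_{\pi=\pm1}|\{i:\hat\ell_i\ne\pi\ell_i\}|,\qquad
\Hs(\hat S;\mu)=s^{-1}\E|\hat S\Delta S|.
\]
\cite{SQ} write the minimum outside the expectation. Our risk is no larger, so our lower bounds imply theirs. For upper bounds the minimum must be inside, as it is in their Theorems 1 and 3, because an eigenvector is defined only up to sign.

Let $\lambda=\tau^2\max_gb_g\asymp p^{\alpha-2r}$. Five exponents govern the problem:
\begin{equation}\label{eq:exp}
\begin{array}{ll}
r_1=(1+\theta+\alpha-2\beta)/4, &\qquad nm\lambda^2p^{-\beta}\asymp p^{4(r_1-r)},\\
r_2=(\theta+\alpha)/2, &\qquad n\lambda\asymp p^{2(r_2-r)},\\
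r_3=(1-\beta)/2, &\qquad m\lambda\asymp p^{2(r_3-r)},\\
r_4=(1+\theta+\alpha-\beta)/4, &\qquad nm\lambda^2\asymp p^{4(r_4-r)},\\
r_5=\theta/4+\alpha/2, &\qquad n\lambda^2\asymp p^{4(r_5-r)}.
\end{array}
\end{equation}
Always $r_1<r_3$ and $r_5<r_2$. Also $r_1>r_5$ exactly in the dense regime $\beta<(1-\alpha)/2$.

For an interval $I$, let $\one_I$ be its indicator vector, and set $\mu(I)=|I|^{-1/2}\mu^\T\one_I$ and $X(I)=|I|^{-1/2}X\one_I\in\mathbb R^n$. Define $Z(I)$ likewise. Let $\mathcal E(I,h)$ be $I$ enlarged by $h$ coordinates on each side. The positive constants $c,C$ depend only on the fixed parameters and may change between occurrences. We write $\wedge,\vee$ for minimum and maximum, and take $p$ large throughout. Note that $|\tl_i|\asymp1$ and $\|\Theta\|_\F^2\asymp nm\lambda$ for every realization of the labels.

\section{Methods for sparse block signals}\label{sec:sparse}

Both procedures use integer window sizes satisfying
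\begin{equation}\label{eq:tune}
\max_gb_g<h_1<d_0,\qquad h_1\le h_2<\tilde d,\qquad h_3\asymp b.
\end{equation}
Let $\mathbb J$ be the set of intervals $\{j,\dots,j+h\}\subset\{1,\dots,p\}$ with $1\le h\le h_1$, so $|\mathbb J|\le ph_1$. Given a pool $\mathbb Q\subset\mathbb J$ and scores $T(I)$, the \emph{step-down rule} selects an interval $\hat I$ of highest score in the pool. It then deletes from the pool every interval meeting $\mathcal E(\hat I,\lfloor h_1/2\rfloor)$, and repeats until the pool is empty.

Call $I'\in\mathbb J$ a \emph{partner} of $I\in\mathbb J$ if $I'\cap\mathcal E(I,h_2)=\emptyset$, and put $W_i(I,I')=X_i(I)X_i(I')$. Cross-block feature aggregation (CFA) uses the score
\[
T(I)=\max_{I'\text{ a partner of }I}\ n^{-1/2}\Big|\sum_{i=1}^nW_i(I,I')\Big|.
\]
Let $\hat\sigma_{\mathrm w}^2(I)=n^{-1}\{\sum_iW_i^2-T(I)^2\}$, evaluated at the maximizing partner. The pool consists of the intervals that have a partner and satisfy $T(I)>t_{\mathrm w}\hat\sigma_{\mathrm w}(I)$, where $t_{\mathrm w}^2=6\log(ph_1)$. The estimate $\hat S_{\mathrm{cfa}}$ is the union of the intervals $\hat I$ selected by the step-down rule. CFA-PCA takes $\hat\ell_{\mathrm{cfa}}$ to be the sign vector of a leading eigenvector of $\sum_{\hat I}X(\hat I)X(\hat I)^\T$.

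\begin{theorem}\label{th:cfa}
Under \eqref{eq:model} and \eqref{eq:tune}, if $r<r_5$, then $\sup_{\mu\in\mathcal U}\Hs(\hat S_{\mathrm{cfa}};\mu)\to0$. If also $r<r_3$, then $\sup_{\mu\in\mathcal U}\Hc(\hat\ell_{\mathrm{cfa}};\mu)\to0$.
\end{theorem}

By \eqref{eq:exp}, the first condition lets the cross-product of two blocks exceed its noise. The second says that $\|\mu\|$ diverges.

\section{Methods for dense block signals}\label{sec:dense}

Moving average PCA (MA-PCA) takes $\hat\ell_{\mathrm{ma}}$ to be the sign vector of a leading eigenvector of $\sum_{|I|=h_3}X(I)X(I)^\T$, where the sum runs over all intervals of length $h_3$. Blocks are located afterwards. For $I\in\mathbb J$, let $T(I)=n^{-1/2}|\langle\hat\ell_{\mathrm{ma}},X(I)\rangle|$, and let $\hat\sigma^2(I)$ be the pooled sample variance of the entries of $X(I)$ within the two estimated clusters. The pool consists of the intervals with $T(I)>\sqrt{4\log(ph_1)}\,\hat\sigma(I)$, and $\hat S_{\mathrm{ma}}$ is the union of those selected by the step-down rule.

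\begin{theorem}\label{th:ma}
Under \eqref{eq:model} and \eqref{eq:tune}, if $r<r_1$, then $\PP(\hat\ell_{\mathrm{ma}}=\pm\ell)=1-O(1/p)$ uniformly over $\mathcal U$. If also $r<r_2$, then $\sup_{\mu\in\mathcal U}\Hs(\hat S_{\mathrm{ma}};\mu)\to0$.
\end{theorem}

The second condition says that a single block is visible once the labels are known.

\section{Minimax lower bounds}\label{sec:lb}

Let $\PP_0$ be the law of $Z$, and let $\PP_1$ be the law of $X$ when $\mu$ is drawn from a prior on $\mathcal U$. Let $\Lambda_{(D)}$ be the projection of $\Lambda=\mathrm d\PP_1/\mathrm d\PP_0$ onto the polynomials of degree at most $D$ in $L^2(\PP_0)$, with $\Lambda_{(\infty)}=\Lambda$. Procedures and tests may be randomized. The computational bounds assume Conjecture 1 of \cite{SQ}, an instance of the low-degree conjecture \citep{Hopkins,KWB}.

\begin{conjecture}\label{conj}
If $\E_0\Lambda_{(D)}^2=1+o(1)$ for $D=\lfloor\log^{1.01}p\rfloor$, then $\PP_0$ and $\PP_1$ are indistinguishable in polynomial time. That is, $\PP_1(\psi=1)-\PP_0(\psi=1)\to0$ for every polynomial-time test $\psi$.
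\end{conjecture}

General forms of the low-degree conjecture have counterexamples \citep{Mao}. We need it only for this Gaussian mixture, with the prior \eqref{eq:prior}. Define
\[
\eta^{\mathrm{clu}}=r_3\wedge(r_1\vee r_2),\quad
\tilde\eta^{\mathrm{clu}}=r_3\wedge(r_1\vee r_5),\quad
\eta^{\mathrm{sig}}=r_2\wedge r_4,\quad
\tilde\eta^{\mathrm{sig}}=r_2\wedge(r_1\vee r_5).
\]
These are the four piecewise linear boundaries of \cite{SQ}, extended continuously to their break points. Indeed, $r_1=r_2$ at $\beta=(1-\theta-\alpha)/2$, $r_2=r_3=r_4$ at $\beta=1-\theta-\alpha$, $r_1=r_5$ at $\beta=(1-\alpha)/2$, and $r_3=r_5$ at $\beta=1-\theta/2-\alpha$.

\begin{theorem}\label{th:clu}
Under \eqref{eq:model},
\[
\liminf_{p\to\infty}\sup_{\mu\in\mathcal U}\Hc(\hat\ell;\mu)\ge\frac{1\wedge\varpi}{1+\varpi}
\]
holds (1) for every $\hat\ell$ if $r>\eta^{\mathrm{clu}}$, and (2) under Conjecture \ref{conj}, for every polynomial-time $\hat\ell$ if $r>\tilde\eta^{\mathrm{clu}}$.
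\end{theorem}

\begin{theorem}\label{th:sig}
Under \eqref{eq:model},
\[
\liminf_{p\to\infty}\sup_{\mu\in\mathcal U}\Hs(\hat S;\mu)\ge1
\]
holds (1) for every $\hat S$ if $r>\eta^{\mathrm{sig}}$, and (2) under Conjecture \ref{conj}, for every polynomial-time $\hat S$ if $r>\tilde\eta^{\mathrm{sig}}$.
\end{theorem}

Theorems \ref{th:clu} and \ref{th:sig} are Theorems 5 and 6 of \cite{SQ}, with their unspecified positive constant for signal recovery replaced by $1$. Both constants are sharp, as a constant labeling and $\hat S=\emptyset$ show. Theorems \ref{th:cfa} and \ref{th:ma}, with the inequalities after \eqref{eq:exp}, immediately give their Corollary 1.

\begin{corollary}\label{cor}
Assume \eqref{eq:model} and \eqref{eq:tune}. Use $(\hat\ell_{\mathrm{ma}},\hat S_{\mathrm{ma}})$ if $\beta<(1-\alpha)/2$, and $(\hat\ell_{\mathrm{cfa}},\hat S_{\mathrm{cfa}})$ otherwise. Then $\sup_{\mathcal U}\Hc\to0$ for $r<\tilde\eta^{\mathrm{clu}}$, and $\sup_{\mathcal U}\Hs\to0$ for $r<\tilde\eta^{\mathrm{sig}}$.
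\end{corollary}

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of the lower bounds}

Take $m$ consecutive zones of length $\lfloor p/m\rfloor$ in $\{1,\dots,p\}$. Given $1\le K\le K_0=\lfloor p^\beta/(3\rho_{\max})\rfloor$, place $K$ adjacent slots $J_{g,1},\dots,J_{g,K}$ of length $b_g$ at the start of zone $g$. Let
\begin{equation}\label{eq:prior}
\mu=\tau\sum_{g=1}^me_g\one_{J_{g,k_g}},
\end{equation}
where the signs $e_g\in\{\pm1\}$ and positions $k_g\in\{1,\dots,K\}$ are independent and uniform. The slots of a zone occupy at most $p^{\alpha+\beta}/3$ coordinates, while $p/m\ge p^{\alpha+\beta}$. Hence $\mu\in\mathcal U$, and it suffices to bound the risks averaged over this prior.

\begin{lemma}\label{lem:mom}
Let $D\in\mathbb N\cup\{\infty\}$, and suppose that $K=1$ or $K\le m/(D\wedge n)$. If $\delta^2=nm\lambda^2/K\to0$, then $\E_0\Lambda_{(D)}^2=1+O(\delta^2)$. In particular, for $D=\infty$, the total variation distance between $\PP_1$ and $\PP_0$ is $O(\delta)$.
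\end{lemma}

\begin{proof}
For a signal $\Theta$ in standard Gaussian noise and an independent copy $\Theta'$, one has $\E_0\Lambda_{(D)}^2=\sum_{k\le D}\E\langle\Theta,\Theta'\rangle^k/k!$ \citep[Proposition 2.5 and Theorem 2.6]{KWB}. Here $\langle\Theta,\Theta'\rangle=UV$, where $U=\langle\tl,\tl'\rangle$ and $V=\langle\mu,\mu'\rangle$ are independent. Since $V$ is symmetric, the odd terms vanish. Fix an even $k$ with $2\le k\le D$.

The variable $U$ is a sum of $n$ independent, centered, bounded terms. Hoeffding's inequality and the bound $|U|\le Cn$ give $\E U^k\le\{Cn(k\wedge n)\}^{k/2}$. The variable $V/\lambda$ is a sum of $m$ independent symmetric terms in $[-1,1]$, each nonzero with probability $1/K$. Put $x^2=K(k\wedge n)/m$, so that $x\le1$ or $K=1$. In either case $1+(\cosh x-1)/K\le e^{x^2/K}$, and so
\[
\frac{\E V^k}{k!}\le\Big(\frac\lambda x\Big)^k\E\cosh\frac{xV}{\lambda}
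\le\Big(\frac\lambda x\Big)^ke^{mx^2/K}\le\Big(\frac{e\lambda}x\Big)^k.
\]
The $k$th term is therefore at most $(C\delta)^k$, and we sum over $k$. The last assertion follows from $\E_0|\Lambda-1|\le(\E_0\Lambda^2-1)^{1/2}$.
\end{proof}

We apply this lemma in two settings.
\begin{itemize}
\item[(a)] All procedures are allowed, $D=\infty$, $r_2<r_3$ and $r^*=r_1\vee r_2$.
\item[(b)] Only polynomial-time procedures are allowed, Conjecture \ref{conj} holds, $D=\lfloor\log^{1.01}p\rfloor$ and $r^*=r_1\vee r_5$.
\end{itemize}
In both, take $K=K_0\wedge\lfloor m/(D\wedge n)\rfloor$. This does not depend on $r$ and is at least a positive power of $p$; in (a) we use $m/n\asymp p^{2(r_3-r_2)}$. By \eqref{eq:exp},
\begin{equation}\label{eq:delta}
\delta^2\asymp nm\lambda^2p^{-\beta}\vee n\lambda^2(D\wedge n)=p^{4(r^*-r)+o(1)}.
\end{equation}
So at every strength exponent above $r^*$, no allowed test distinguishes $\PP_1$ from $\PP_0$.

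\begin{lemma}\label{lem:sub}
In setting (a) or (b), let $r>r^*$ and fix $\epsilon>0$. Suppose an allowed procedure computes from $X$ an orthogonal projection $\Pi$ on $\mathbb R^{n\times p}$ of nonrandom rank $d$, where $1\le d\le p^{-\epsilon}nmK$. Then $\|\Pi\Theta\|_\F/\|\Theta\|_\F\to0$ in probability.
\end{lemma}

\begin{proof}
Choose $r'\in(r^*,r)$ with $r'-r^*<\epsilon/8$, and put $t=p^{r-r'}$. The testing problem at exponent $r'$ is $Y=Z$ against $Y=t\Theta+Z$. Draw an independent standard Gaussian matrix $G$ and form
\[
X=t^{-1}Y+\sqrt{1-t^{-2}}\,G,\qquad X'=\sqrt{1-t^{-2}}\,Y-t^{-1}G.
\]
Their noise parts are independent and standard. Their signal parts vanish under the null, and are $\Theta$ and $\sqrt{t^2-1}\,\Theta$ under the alternative. Compute $\Pi$ from $X$, and reject when $\|\Pi X'\|_\F^2>d+\sqrt d\log p$. This is an allowed test.

Given $\Pi$ and $\Theta$, the statistic is noncentral chi-square with mean $d+\nu$ and variance $2d+4\nu$. Here $\nu=0$ under the null and $\nu=(t^2-1)\|\Pi\Theta\|_\F^2$ under the alternative. By Chebyshev's inequality, the size tends to $0$, and the conditional power tends to $1$ uniformly on $\{\nu\ge2\sqrt d\log p\}$. Since the two hypotheses are indistinguishable, this event has probability $o(1)$. On the other hand, \eqref{eq:delta} at $r'$ gives
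\[
(t^2-1)\|\Theta\|_\F^2\asymp nmt^2\lambda=p^{2(r^*-r')+o(1)}\sqrt{nmK}\ge p^{\epsilon/4}\sqrt d.
\]
Thus $\|\Pi\Theta\|_\F^2/\|\Theta\|_\F^2\le Cp^{-\epsilon/4}\log p$ with probability tending to $1$.
\end{proof}

Below we also use that $N(v,\mathbf I)$ and $N(v',\mathbf I)$ are within total variation distance $\|v-v'\|$, and that mixing does not increase this distance.

\begin{proof}[Proof of Theorem \ref{th:clu}]
Since $\ell_i=(2\tl_i+\varpi-1)/(1+\varpi)$, for either sign $\pi$ we have
\[
\frac{|\{i:\hat\ell_i\ne\pi\ell_i\}|}n=\frac12-\frac{\pi\langle\hat\ell,\ell\rangle}{2n}
\ge\frac{(1\wedge\varpi)-|\langle\hat\ell,\tl\rangle|/n}{1+\varpi}.
\]
It is therefore enough to show that $\E|\langle\hat\ell,\tl\rangle|=o(n)$.

If $r>r_3$, fix any $\mu\in\mathcal U$; then $\|\mu\|^2\le m\lambda\to0$. Let $f_\pm$ be the density of the $i$th row given $\ell_i=\pm1$. Then
\[
\E|\E(\tl_i\mid X)|=\frac{\varpi}{1+\varpi}\int|f_+-f_-|\le2\varpi\|\mu\|.
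\]
Given $X$, the $\tl_i$ are independent and bounded. Hence $\E|\langle\hat\ell,\tl\rangle|\le2\varpi n\|\mu\|+C\sqrt n=o(n)$.

If $r\le r_3$, part (1) falls under setting (a) and part (2) under setting (b), with $r>r^*$ in each case. Let $P$ be the projection of $\mathbb R^p$ onto the span of the $mK$ slot indicators, and set $\Pi A=n^{-1}\hat\ell\hat\ell^\T AP$. This projection has rank $mK=nmK/n$. Lemma \ref{lem:sub} shows that
\[
\frac{\langle\hat\ell,\tl\rangle^2}{n\|\tl\|^2}=\frac{\|\Pi\Theta\|_\F^2}{\|\Theta\|_\F^2}\to0
\]
in probability. The ratio is at most $1$ and $\|\tl\|^2\asymp n$, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sig}]
Let $\hat k_g$ maximize $|\hat S\cap J_{g,k}|$ over $k$. If $\hat k_g\ne k_g$, then $\hat S$ has at least as many false points in zone $g$ as true ones, so it makes at least $b_g$ errors there. Hence
\[
\frac{|\hat S\Delta S|}s\ge1-R,\qquad R=\frac1s\sum_{g:\,\hat k_g=k_g}b_g,
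\]
and it is enough to show that $\E R\to0$.

For part (1), take $K=K_0$. We claim that for each $g$ there is a law $Q_g$ that is within total variation distance $o(1)$ of the law of $X$ given $k_g=k$, uniformly in $g$ and $k$. If $r>r_2$, let $Q_g$ be the law of $X$ with block $g$ removed from $\mu$. The distance is then at most $C\sqrt{n\lambda}\to0$. If $r>r_4$, let $Q_g=\PP_0$. Given all the positions, the prior has one slot per zone, and the proof of Lemma \ref{lem:mom} does not depend on where in the zone that slot lies. The lemma with $K=1$ and $D=\infty$ bounds the distance by $C\sqrt{nm}\,\lambda\to0$. This proves the claim, and therefore
\[
\PP(\hat k_g=k_g)\le\frac1K\sum_{k=1}^KQ_g(\hat k_g=k)+o(1)=\frac1K+o(1)\to0.
\]

For part (2), the case $r>r_2$ is covered by part (1). Otherwise $r>r^*$ in setting (b). Let $\hat P$ be the projection onto the span of the $m$ vectors $\one_{J_{g,\hat k_g}}$, and set $\Pi A=A\hat P$. This projection has rank $nm=nmK/K$, and $\|\Pi\Theta\|_\F^2/\|\Theta\|_\F^2=R$. Lemma \ref{lem:sub} and $R\le1$ give $\E R\to0$.
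\end{proof}

\section{Proofs of the upper bounds}

We condition on the labels. An event holds \emph{with high probability} if its complement has probability $O(1/p)$, uniformly over $\mathcal U$ and \eqref{eq:tune}. Both losses are at most $p/s$, so such a complement contributes $O(1/s)=o(1)$ to the risks.

Put $a(I)=|\mu(I)|/\sqrt\lambda$, so that $c\le a(I_g)\le1$. Since $h_1<d_0$, an interval $I\in\mathbb J$ meets at most one block. If it meets $I_g$, then
\begin{equation}\label{eq:cos}
a(I)=a(I_g)\frac{|I\cap I_g|}{\sqrt{|I|b_g}}\le1\wedge\sqrt{b_g/|I|}.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that the pool contains every block and only intervals meeting $S$. Suppose that, after a common positive rescaling, $T(I)=w(I)a(I)+o(1)$ uniformly on the pool. Here $w(I)=w_-(\min I)\vee w_+(\max I)$ for monotone functions $w_\pm$ with values in $[0,1]$, and $w(I_g)\ge c$ for all $g$. Then the step-down rule selects at most $2m$ disjoint intervals $\hat I$. They satisfy $\sum_{\hat I}\mu(\hat I)^2\ge cm\lambda$, and their union satisfies $|\hat S\Delta S|=o(s)$.
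\end{lemma}

\begin{proof}
While some block remains in the pool, a selected interval has score at least $c$. It therefore has $a\ge c$ and, by \eqref{eq:cos}, length $O(b)$. Its enlargement extends at most $O(b)+h_1/2<d_0$ beyond the block it meets, so it deletes no other block. Thus $I_g$ stays in the pool until an interval $\hat I_g$ meeting it is first selected, and
\[
T(\hat I_g)\ge T(I_g),\qquad a(\hat I_g)\ge c,\qquad|\hat I_g|=O(b).
\]
This gives $\sum_{\hat I}\mu(\hat I)^2\ge cm\lambda$.

Selected intervals are separated by at least $\lfloor h_1/2\rfloor$ coordinates, and $b_g<h_1$. So at most two of them meet $I_g$. If two do, then $\lfloor h_1/2\rfloor<b_g$, and both have length $O(b)$. Hence at most $2m$ intervals are selected, and each block accounts for $O(b)$ elements of $\hat S\Delta S$.

Let $\phi_g=|\hat I_g\cap I_g|/(|\hat I_g|b_g)^{1/2}$. From $T(\hat I_g)\ge T(I_g)$ and \eqref{eq:cos},
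\[
c(1-\phi_g)\le w(I_g)\{a(I_g)-a(\hat I_g)\}\le|w(\hat I_g)-w(I_g)|+o(1).
\]
The intervals $\hat I_g\cup I_g$ are disjoint and $w_\pm$ are monotone, so $\sum_g|w(\hat I_g)-w(I_g)|\le2$. Thus $\sum_g(1-\phi_g)=o(m)$, and $\phi_g\to1$ uniformly outside a set of $o(m)$ indices. Outside that set, $|\hat I_g\cap I_g|\ge\phi_g^2(|\hat I_g|\vee b_g)$ gives $|\hat I_g\Delta I_g|=o(b)$. The enlargement of $\hat I_g$ then covers $I_g$, so no second interval meeting $I_g$ is selected. The total error is $m\cdot o(b)+o(m)\cdot O(b)=o(s)$.
\end{proof}

Let $u=\tl/\|\tl\|$. Its entries have the signs $\ell_i$ and satisfy $|u_i|\ge c/\sqrt n$.

\begin{lemma}\label{lem:pca}
Let $M$ be a nonrandom symmetric matrix with $0\preceq M\preceq\mathbf I_p$ and $\kappa=\|\tl\|^2\mu^\T M\mu>0$. Let $x\ge n$. With probability at least $1-4e^{-x}$, every unit leading eigenvector $\xi$ of $XMX^\T$ with $\langle\xi,u\rangle\ge0$ satisfies
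\[
\|\xi-u\|^2\le C\big(\sqrt{x\kappa}+\sqrt{x\tr M}+x\big)/\kappa.
\]
\end{lemma}

\begin{proof}
Write $XMX^\T=\kappa uu^\T+(\tr M)\mathbf I_n+H$. For a unit vector $v$, the vector $z=Z^\T v$ is standard Gaussian, and
\[
v^\T Hv=2\langle v,\tl\rangle\mu^\T Mz+(z^\T Mz-\tr M).
\]
The first term is centered Gaussian with variance at most $4\kappa$. The second exceeds $2\sqrt{y\tr M^2}+2y\|M\|_2$ in absolute value with probability at most $2e^{-y}$ \citep[Lemma 1]{LM}. There is a set of at most $9^n$ unit vectors on which the maximum of $|v^\T Hv|$ is at least $\|H\|_2/2$ for every symmetric $H$ \citep[Sections 4.2 and 4.4]{Ver}. A union bound with $y=4x$ gives $\|H\|_2\le C(\sqrt{x\kappa}+\sqrt{x\tr M}+x)$ with the stated probability. Finally, comparing the quadratic form of $XMX^\T$ at $\xi$ and at $u$ gives $\kappa(1-\langle\xi,u\rangle^2)\le2\|H\|_2$. Hence $\|\xi-u\|^2\le4\|H\|_2/\kappa$.
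\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cfa}]
We check the hypotheses of Lemma \ref{lem:step}. As $r<r_5<r_2$, both $n\lambda^2$ and $n\lambda$ grow as powers of $p$. Expand $X(I)=\mu(I)\tl+Z(I)$, and apply the Gaussian tail bound and Bernstein's inequality. With high probability, for all disjoint $I,I'\in\mathbb J$,
\[
\langle X(I),X(I')\rangle=\|\tl\|^2\mu(I)\mu(I')+O\big\{(1+\sqrt\lambda)\sqrt{n\log p}\big\},
\]
and the remainder is $o(n\lambda)$. Therefore
\[
\frac{\sqrt n\,T(I)}{\|\tl\|^2\lambda}=w(I)a(I)+o(1),\qquad w(I)=\max_{I'\text{ a partner of }I}a(I').
\]
A partner lies to the left of $\min I-h_2$ or to the right of $\max I+h_2$. So $w$ has the required form, with empty maxima read as $0$. Since $h_2<\tilde d$, either $I_1$ or $I_m$ is a partner of $I_g$, and $w(I_g)\ge c$.

With high probability, $\hat\sigma_{\mathrm w}(I)\le\max_{i,I'\in\mathbb J}X_i(I')^2\le C(\lambda+\log p)$ for all $I$, whereas $T(I_g)\ge c\sqrt n\lambda$. Thus $T(I_g)/\hat\sigma_{\mathrm w}(I_g)$ is at least a power of $p$, and every block is in the pool.

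If $I\cap S=\emptyset$ is in the pool, rearranging the threshold condition shows that some partner satisfies
\[
\Big(\sum_iW_i\Big)^2>\frac{t_{\mathrm w}^2}{1+t_{\mathrm w}^2/n}\sum_iW_i^2.
\]
For a fixed such pair, the signs of the $W_i$ are independent and uniform given their absolute values. By Hoeffding's inequality and $t_{\mathrm w}^4/n\to0$, the displayed event has probability $O\{(ph_1)^{-3}\}$. There are at most $(ph_1)^2$ pairs, so with high probability no such $I$ is in the pool. Lemma \ref{lem:step} now gives the first assertion.

The matrix used for clustering is $XMX^\T$, where $M$ projects onto the span of the indicators of the selected intervals. There are at most $p^{4m}$ families of at most $2m$ disjoint intervals. With $x=n+4m\log p$, the conclusion of Lemma \ref{lem:pca} therefore holds with high probability simultaneously for all such families with $\kappa>0$. For the selected family, Lemma \ref{lem:step} gives $\tr M\le2m\le x$ and $\kappa\ge cnm\lambda$. If $r<r_3$, then
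\[
\frac x\kappa\le C\Big(\frac1{m\lambda}+\frac{\log p}{n\lambda}\Big)\to0,
\]
so $\|\xi-u\|\to0$. Each wrong sign contributes at least $c/n$ to $\|\xi-u\|^2$, which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ma}]
Write $h=h_3$. Up to a positive factor, the matrix used for clustering is $XMX^\T$ with $M=h^{-2}\sum_{|I|=h}\one_I\one_I^\T$. Each coordinate lies in at most $h$ windows, so the Cauchy--Schwarz inequality gives $M\preceq\mathbf I_p$. Also $\tr M\le p/h$. For $1<g<m$, at least $(h\wedge b_g)/2$ windows overlap $I_g$ in at least $(h\wedge b_g)/2$ coordinates, and they meet no other block. As $h\asymp b$, it follows that
\[
\mu^\T M\mu=h^{-1}\sum_{|I|=h}\mu(I)^2\ge cm\lambda.
\]
Apply Lemma \ref{lem:pca} with $x=n$, noting that $n\le p/b$. By \eqref{eq:exp} and $r<r_1<r_3$, with high probability
\begin{equation}\label{eq:ma}
\|\xi-u\|^2\le C\Big(\frac1{\sqrt{m\lambda}}+\frac{\sqrt{np/b}}{nm\lambda}\Big)\le Cp^{r-r_1}.
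\end{equation}
On this event the leading eigenvalue is simple, since no leading eigenvector is orthogonal to $u$.

Write $\xi=\langle\xi,u\rangle u+\xi_\perp$. Both the law of $X$ and the event \eqref{eq:ma} are invariant under $X\mapsto OX$, for every orthogonal $O$ fixing $u$. Given this event and $\|\xi_\perp\|$, the direction of $\xi_\perp$ is therefore uniform on the unit sphere of $u^\perp$. A coordinate of such a direction exceeds $y$ in absolute value with probability at most $2e^{-cny^2}$ \citep[Theorem 3.4.6]{Ver}. So with high probability
\[
\|\xi_\perp\|_\infty\le C\|\xi-u\|\sqrt{(\log p)/n}=o(n^{-1/2}).
\]
Since $\langle\xi,u\rangle\to1$ and $|u_i|\ge c/\sqrt n$, all the signs of $\xi$ are correct. This proves the first assertion.

We may now replace $\hat\ell_{\mathrm{ma}}$ by $\ell$ in the scan. We may also assume that both clusters are nonempty, which fails with exponentially small probability. Then
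\[
T(I)=\big|n^{-1/2}\|\tl\|_1\mu(I)+N_I\big|,\qquad N_I\sim N(0,1),\qquad(n-2)\hat\sigma^2(I)\sim\chi^2_{n-2}.
\]
With high probability, uniformly over $\mathbb J$, we have $\hat\sigma(I)=1+o(1)$ and $N_I^2\le(4-\alpha)\log(ph_1)$. The latter fails with probability at most $2(ph_1)^{-1+\alpha/2}=O(1/p)$, because $h_1\ge cp^\alpha$. Thus only intervals meeting $S$ enter the pool. If $r<r_2$, then $n\lambda/\log p\to\infty$. Hence every block enters the pool, and
\[
\frac{\sqrt n\,T(I)}{\|\tl\|_1\sqrt\lambda}=a(I)+o(1)
\]
uniformly. Lemma \ref{lem:step} with $w\equiv1$ completes the proof.
\end{proof}

\begin{thebibliography}{}

\bibitem[Abbe et~al., 2022]{AFW}
Abbe, E., Fan, J., and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. {\em Ann. Statist.}, 50(4):2359--2385.

\bibitem[Brennan et~al., 2018]{BBH}
Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. In {\em Conference on Learning Theory}. arXiv:1806.07508.

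\bibitem[Efron, 1969]{Efron}
Efron, B. (1969). Student's $t$-test under symmetry conditions. {\em J. Amer. Statist. Assoc.}, 64:1278--1302.

\bibitem[Even et~al., 2025]{EGV}
Even, B., Giraud, C., and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

\bibitem[Hopkins, 2018]{Hopkins}
Hopkins, S. (2018). {\em Statistical Inference and the Sum of Squares Method}. Ph.D. thesis, Cornell University.

\bibitem[Jeng et~al., 2010]{JCL}
Jeng, X.~J., Cai, T.~T., and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. {\em J. Amer. Statist. Assoc.}, 105(491):1156--1166.

\bibitem[Jin et~al., 2017]{JKW}
Jin, J., Ke, Z.~T., and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. {\em Ann. Statist.}, 45(5):2151--2189.

\bibitem[Johnstone, 2019]{Johnstone}
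Johnstone, I.~M. (2019). {\em Gaussian Estimation: Sequence and Wavelet Models}. Book draft.

\bibitem[Kunisky et~al., 2022]{KWB}
Kunisky, D., Wein, A.~S., and Bandeira, A.~S. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. {\em Springer Proc. Math. Stat.}, 385:1--50. Numbering as in arXiv:1907.11636.

\bibitem[Laurent and Massart, 2000]{LM}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\em Ann. Statist.}, 28(5):1302--1338.

\bibitem[Li, 2026]{Li}
Li, Z. (2026). Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.

\bibitem[L\"offler et~al., 2022]{LWB}
L\"offler, M., Wein, A.~S., and Bandeira, A.~S. (2022). Computationally efficient sparse clustering. {\em Inf. Inference}, 11(4):1255--1286. Numbering as in arXiv:2005.10817.

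\bibitem[Mao, 2026]{Mao}
Mao, S. (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.

\bibitem[Paul, 2007]{Paul}
Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. {\em Statist. Sinica}, 17:1617--1642.

\bibitem[Su and Qiu, 2025]{SQ}
Su, W. and Qiu, Y. (2025). High-dimensional clustering and signal recovery under block signals. arXiv:2504.08332.

\bibitem[Vershynin, 2018]{Ver}
Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
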